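# On the minimax risk for linear functionals under multi-index constraint: Sobolev links in Gaussian white noise

Claude

*Autonomous unpublished manuscript*

**Résumé.** On observe, dans un bruit blanc gaussien, une fonction multi-index dont les indices et la fonction de lien sont inconnus. Le lien appartient à une boule de Sobolev isotrope d'ordre $\beta\ge1$. Pour toute fonctionnelle linéaire donnée par une distribution à support dans une boule intérieure fixée, on détermine le risque minimax à des constantes près, indépendantes de la fonctionnelle. Le prix de l'orientation inconnue s'exprime par le supremum d'un processus gaussien et par un terme de dérivées.

**Mots-clés.** Modèle multi-index, Fonctionnelle linéaire, Risque minimax, Processus gaussien.

**Abstract.** A multi-index function with unknown indices is observed in Gaussian white noise. Its unknown link lies in an isotropic Sobolev ball of order $\beta\ge 1$. For every linear functional given by a distribution supported in a fixed interior ball, we find the minimax risk up to constants that do not depend on the functional. The classical bias–variance formula changes in two ways: the standard deviation becomes the expected supremum of a Gaussian process indexed by the orientations, and an explicit derivative term is added. For positive measures the added term can be dropped and every $\beta>0$ is allowed. As a consequence, we characterize the measures on this ball whose integrals can be estimated at the rate $n^{-1/2}$. That criterion also holds for anisotropic Hölder links with fewer indices than variables.

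**Keywords.** Multi-index model, Linear functional, Minimax risk, Gaussian process.

## 1 Introduction

This note determines how much an unknown orientation costs when a linear functional of a multi-index function is estimated.

We first recall the classical setting. In the Gaussian white noise (GWN) model one observes

$$Y(\mathrm dx)=F(x)\,\mathrm dx+\varepsilon W(\mathrm dx),\qquad x\in\mathcal D=[-1,1]^d,\quad \varepsilon=n^{-1/2}.\tag{1}$$

The target is $T(F)$, where $T$ is linear. It may be a value at a point, a derivative, an integral over a surface, or a mean under some distribution of the covariates. The minimax risk on a class $\mathbb F$ is

$$\mathcal R_n(T)=\inf_{\widetilde T}\sup_{F\in\mathbb F}\big(\mathbb E_F|\widetilde T-T(F)|^r\big)^{1/r},\qquad r\ge1 .$$

If $\mathbb F$ is convex and symmetric, one formula covers all functionals [see Ibragimov and Has'minskii (1984) and Donoho and Liu (1991)]:

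$$\mathcal R_n(T)\asymp\inf_{K}\Big\{\sup_{F\in\mathbb F}|T(F)-\langle K,F\rangle|+\varepsilon\|K\|_2\Big\}.\tag{2}$$

**What changes when the indices are unknown.** Suppose that $F(x)=F_0(\theta_1^\top x,\dots,\theta_m^\top x)$ with unknown $F_0$ and $\theta_1,\dots,\theta_m$. The class is now a union of convex classes, one for each index space. For $T(F)=F(t)$ and Hölder links, the rate then loses a logarithmic factor. This was shown by Lepski and Serdyukova (2014) for $m=1$, and by Serdyukova (conference note; 2018; 2026) for general $m$. One would like to know which other functionals suffer a loss, and how large it is. In other words, what replaces (2)?

The general theory leaves a gap of the same size as the effect in question. On a union of $N$ convex sets, the bounds of Cai and Low (2004) and of Juditsky and Nemirovski (2020) determine the risk up to a factor logarithmic in $N$. Goldenshluger and Lepski (2008) give pointwise upper bounds in terms of Gaussian suprema. Matching bounds are known for particular functionals, such as the sum of a sparse vector [Collier et al. (2017)]. Integrals over submanifolds, without structural constraints, are treated by Chen and Gao (2025).

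Theorem 1 closes this gap for multi-index classes with isotropic Sobolev links of order $\beta\ge1$, for all functionals supported in a fixed interior ball. For Hölder links we obtain only the criterion for the rate $n^{-1/2}$. The regression model is not treated.

Several ideas are borrowed. The estimator combines pairwise comparisons in the manner of Goldenshluger and Lepski (2008) with a first-order correction from semiparametric theory [Bickel et al. (1993)]. The lower bound uses the second moment method, as in Kerkyacharian et al. (2008). Its hypotheses hide signal at many scales, as in Arias-Castro et al. (2008), and the doubly exponential scales come from generic chaining [Talagrand (2014)]. The main new step is a converse to the second moment method in this model: if the method gives no large lower bound, then kernels with small bias and small Gaussian supremum exist.

## 2 Main results

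Let $1\le m<d$ and let $\mathcal G$ be the set of $m$-dimensional subspaces of $\mathbb R^d$. For $E\in\mathcal G$, write $P_E$ and $Q_E$ for the orthogonal projections onto $E$ and $E^\perp$, and $\|\cdot\|_E$ for the norm of $L_2(E)$. Let $B(t)$ be the centered closed ball of radius $t$, and put $w(\omega)=(1+|\omega|^2)^{\beta/2}$. A function $f$ is Hermitian if $f(-\omega)=\overline{f(\omega)}$.

**Definition 1** *Let $\beta,L>0$. The class $\mathbb F_E$ consists of the functions*

$$F_{E,f}(x)=\int_E f(\omega)e^{i\omega\cdot x}\,\mathrm d\omega,\qquad \|wf\|_E\le L,$$

*with $f$ Hermitian and compactly supported. The Sobolev multi-index class is $\mathbb F=\bigcup_{E\in\mathcal G}\mathbb F_E$.*

Thus $f$ is, up to normalization, the Fourier transform of the link. Compact support ensures that $T(F)$ is always defined, and such links are dense in the Sobolev ball.

**Assumption 1** *$T$ is a real Schwartz distribution supported in $B(1/2)$.*

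Put $\tau(\omega)=T(e^{i\omega\cdot x})$, and similarly $\widehat v(\omega)=\int v(x)e^{i\omega\cdot x}\mathrm dx$. For a subset $\mathcal K$ of a real Hilbert space carrying a white noise $W$, let

$$\mathfrak g(\mathcal K)=\mathbb E\sup_{v\in\mathcal K}|W(v)|$$

be its width, understood as a supremum over finite subsets. Complex $L_2$ spaces are regarded as real ones.

**Definition 2** *With $\rho=(L/\varepsilon)^{1/\beta}$, put*

$$\mathcal U_n(T)=\inf_{(K_E)}\Big\{\sup_{E\in\mathcal G}\sup_{F\in\mathbb F_E}|T(F)-\langle K_E,F\rangle|+\varepsilon\,\mathfrak g\big(\{K_E:E\in\mathcal G\}\big)\Big\},$$

$$\mathcal V_n(T)=\varepsilon\sup_{E\in\mathcal G}\big\|\mathbf 1_{B(\rho)}\,Q_E\nabla\tau\big\|_E ,$$

*where the infimum is over all families of real kernels $K_E\in L_2(\mathcal D)$.*

**Theorem 1** *Consider model (1) and the class $\mathbb F$ with $1\le m<d$, $\beta>0$ and $L\sqrt n\ge1$. Under Assumption 1,*

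$$c\,\mathcal U_n(T)\le\mathcal R_n(T)\le C\big(\mathcal U_n(T)+\mathcal V_n(T)\big).$$

*Moreover,*

$$\mathcal R_n(T)\asymp\mathcal U_n(T)+\mathcal V_n(T)\quad\text{if }\beta\ge1,$$

$$\mathcal R_n(T)\asymp\mathcal U_n(T)\quad\text{if $T$ is a positive measure}.$$

*All constants depend only on $d,\beta,r$. Infinite values are allowed.*

**Remark 1** The term $\mathcal U_n$ includes the price of searching among the orientations. The term $\mathcal V_n$ is the price of a small error in an orientation that has been located. In particular, for averages the Gaussian supremum is a necessary cost for every estimator.

**Corollary 1** *Let $T$ be a finite signed measure on $B(1/2)$ and let $m<d$. Take either the class $\mathbb F$ with $\beta\ge1$, or an anisotropic Hölder class $\mathbb F_{m,d}(\boldsymbol\beta,L)$ of Serdyukova (conference note), with arbitrary $\beta_1,\dots,\beta_m>0$. Then $\mathcal R_n(T)=O(n^{-1/2})$ if and only if both of the following hold.*

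*(i) For each $E$, the image of $T$ under $P_E$ has a density $t_E\in L_2(E)$, and*

$$\mathbb E\sup_{E\in\mathcal G}\Big|\int_{B(1)}t_E(P_Ex)\,W(\mathrm dx)\Big|<\infty .$$

*(ii) $\sup_E\|Q_E\nabla\tau\|_E<\infty$.*

*For positive $T$, condition (i) implies (ii).*

For rotation invariant functionals the formula becomes explicit. Put

$$N_k=\exp(2^k),\qquad A_0=\{|\omega|<N_1\},\qquad A_k=\{N_k\le|\omega|<N_{k+1}\},\quad k\ge1.$$

**Corollary 2** *In the setting of Theorem 1, let $\tau$ be radial. Then, for any $E\in\mathcal G$,*

$$\mathcal R_n(T)\asymp\inf_{h\in L_2(E)}\Big\{L\|(\tau-h)/w\|_E+\varepsilon\sum_{k\ge0}2^{k/2}\|h\mathbf 1_{A_k}\|_E\Big\}.\tag{3}$$

**Remark 2** The following examples, with $\beta$ and $L$ fixed, are verified in Section 3.6.

(a) For $T(F)=F(0)$ and $\beta>m/2$, the rate is $(\ln n/n)^{(2\beta-m)/(4\beta)}$. This is the Sobolev form of Serdyukova's logarithm.

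(b) Let $d=2$ and $m=1$. For the average over a centered circle the rate is $\ln n/\sqrt n$, against $\sqrt{\ln n/n}$ with a known index.

(c) Let $d=2$ and $m=1$. For each $\alpha\in(1/2,1)$, there is a probability density $T$ with rate $(\ln n)^{1-\alpha}/\sqrt n$. There is also one with rate $\ln\ln n/\sqrt n$. With a known index, all of these have rate $n^{-1/2}$, uniformly in the index.

(d) For some signed measures, $\mathcal U_n\lesssim\sqrt{\ln\ln n/n}$ while $\mathcal R_n\asymp\mathcal V_n\asymp\sqrt{\ln n/n}$. So $\mathcal V_n$ cannot be omitted in general.

## 3 Proofs

In Sections 3.1–3.5, the constants in $\lesssim$ depend only on $d,\beta,r$. For real $K\in L_2(\mathcal D)$ we repeatedly use

$$\|F_{E,f}\|_{L_2(\mathcal D)}\lesssim\|f\|_E,\qquad \|\widehat K\|_E\lesssim\|K\|_2,\qquad \sup_{F\in\mathbb F_E}|T(F)-\langle K,F\rangle|=L\|(\tau-\widehat K)/w\|_E.\tag{4}$$

We also use Le Cam's two-point bound: if $F,F'\in\mathbb F$ and $\|F-F'\|_{L_2(\mathcal D)}\lesssim\varepsilon$, then $|T(F)-T(F')|\lesssim\mathcal R_n(T)$.

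### 3.1 Four lemmas

Call a uniformly bounded class of functions *polynomial* if its covering numbers in $L_2(\nu)$ at radius $\eta\le1$ are at most $(C/\eta)^C$, for all probability measures $\nu$. Products of such classes are polynomial. We need three examples.

1. Bounded VC-subgraph classes [van der Vaart and Wellner (1996), Theorem 2.6.7].
2. Families indexed by $E\in\mathcal G$ that are Lipschitz in $P_E$ for the sup-norm.
3. The class $\omega\mapsto\Psi(B\omega)$, where $B$ ranges over all matrices of a given size, and $\Psi$ is fixed with $|\Psi(y)|+(1+|y|^2)|\nabla\Psi(y)|\le1$. Indeed, $\Psi(B\omega)$ is a Lipschitz function of the VC-subgraph functions $\arctan (B\omega)_j$.

**Lemma 1** *If $\mathcal M$ is polynomial and $\mathcal K\subset L_2(\mathbb R^d)$, then $\mathfrak g(\{\phi v:\phi\in\mathcal M,\ v\in\mathcal K\})\lesssim\mathfrak g(\mathcal K)$.*

*Proof.* Let $Z_v=\sup_\phi|W(\phi v)|$. Apply Dudley's entropy bound with $\nu$ proportional to $|v|^2$, and then Gaussian concentration. This gives $\|Z_v\|_{\psi_2}\lesssim\|v\|_2$ for the sub-Gaussian norm. Since $|Z_v-Z_{v'}|\le Z_{v-v'}$, we get $\|Z_v-Z_{v'}\|_{\psi_2}\lesssim\|v-v'\|_2$. By the majorizing measure theorem, every process with such increments and with $Z_0=0$ satisfies $\mathbb E\sup_{\mathcal K}|Z_v|\lesssim\mathfrak g(\mathcal K)$ [Talagrand (2014), Chapter 2]. ∎

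To compare functions defined on different planes, we lift $h\in L_2(E)$ to

$$\iota_Eh(\omega)=h(P_E\omega)\mathbf 1\{|Q_E\omega|\le1\}\in L_2(\mathbb R^d).$$

Fix a smooth radial probability density $\mu$ on $\mathbb R^{d-m}$ supported in $B(0.05)$. Fix a smooth radial function $\chi$ on $\mathbb R^m$, equal to $1$ near $B(0.7)$ and supported in $B(0.8)$. With $\check h$ the inverse Fourier transform on $E$, put

$$K[E,h](x)=\chi(P_Ex)\,\mu(Q_Ex)\operatorname{Re}\check h(P_Ex).$$

This kernel is supported in $B(0.9)$.

**Lemma 2** *Let $q=2\beta+d+3$, and let $\sigma\in C^1(\mathbb R^{2d})$ satisfy $|\sigma(y,y')|+|\nabla\sigma(y,y')|\le(1+|y|+|y'|)^{-q}$. For $d\times d$ matrices $A,B$ with $I+A$ invertible, put*

$$S_{A,B}\varphi(\omega)=\sigma(B\omega,A\omega)\,\varphi(\omega+A\omega).$$

*(a) For $\mathcal K\subset L_2(\mathcal D)$, the functions $\iota_ES_{A,B}\widehat v$, over all $E,A,B$ and $v\in\mathcal K$, form a set of width $\lesssim\mathfrak g(\mathcal K)$.*

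*(b) If $b$ is the Fourier transform of a distribution supported in $\mathcal D$, then $\|(S_{A,B}b)/w\|_E\lesssim\|b/w\|_{(I+A)E}$.*

*(c) For any family of pairs $(E,h)$, we have $\mathfrak g(\{K[E,h]\})\lesssim\mathfrak g(\{\iota_Eh\})$. If $\varphi$ is the Fourier transform of a real distribution supported in $B(0.7)$, then*

$$\|(\varphi-\widehat{K[E,h]})/w\|_E\lesssim\|(\varphi-h)/w\|_E.$$

*Proof.* (a) There is a Schwartz function $\psi$ with $\widehat v=\widehat v*\psi$ for all $v$ supported in $\mathcal D$. Hence

$$\iota_ES_{A,B}\widehat v(\omega)=\int\Big[\mathbf 1\{|Q_E\omega|\le1\}\,\sigma(BP_E\omega,AP_E\omega)\,\psi(AP_E\omega-Q_E\omega-z)\Big]\widehat v(\omega+z)\,\mathrm dz .$$

A smooth cutoff in $Q_E\omega$ can be inserted without changing the bracket. By examples 1 and 3, the brackets multiplied by $(1+|z|)^{d+1}$ form a polynomial class, uniformly in $z$. Translation by $z$ preserves width. Apply Lemma 1 for each $z$ and integrate.

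(b) Let $E'=(I+A)E$. The analogous convolution identity on $E'$ gives

$$|b(\omega')|^2\lesssim\int_{E'}|b(\xi)|^2(1+|\xi-\omega'|)^{-q}\mathrm d\xi,\qquad\omega'\in E'.$$

We also have

$$(1+|A\omega|)(1+|\xi-\omega-A\omega|)\ge1+|\xi-\omega|,\qquad w(\xi)\lesssim w(\omega)(1+|\xi-\omega|)^\beta.\tag{5}$$

Take $\omega'=\omega+A\omega$, multiply by $|\sigma(B\omega,A\omega)|^2/w(\omega)^2$, and integrate over $\omega\in E$.

(c) The inverse Fourier transform of $\iota_Eh$ is $\check h(P_Ex)j(Q_Ex)$, where $j$ is smooth, radial and positive on $B(1)$. The first claim follows from Lemma 1 and example 2, since taking real parts does not increase width.

On $E$, the function $\varphi-\widehat{K[E,h]}$ is the Hermitian part of $\varphi-h$ convolved with a fixed Schwartz function. The second inequality in (5) gives the other claim. ∎

**Lemma 3** *Let $\varphi$ be the Fourier transform of a distribution supported in $B(1)$, with $\|\varphi\|_E\le M$ for all $E\in\mathcal G$.*

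*(a) Let $A$ be linear, with $|u+tAu|\ge|u|/2$ for all $u\in E$ and $t\in\mathbb R$. Then, for $j=1,2$, $s>0$ and $t\in\mathbb R$,*

$$\big\|\mathbf 1\{|Au|\le s\}\,\partial_t^j\varphi(u+tAu)\big\|_E\lesssim s^jM.$$

*(b) The $L_2$ norm of $Q_E\nabla\varphi$ is $\lesssim M$ on $E\cap B(1)$ and on every shell $E\cap\{\lambda\le|u|\le2\lambda\}$.*

*Proof.* The convolution identities above give $|\varphi|+|\nabla\varphi|\lesssim M$ everywhere.

If $|Au|\le s$, the bounded function $t\mapsto\varphi(u+tAu)$ has spectrum in $[-s,s]$. Its $j$th derivative is therefore its convolution with a kernel of $L_1$ norm $\lesssim s^j$, which does not depend on $u$. For each $t$, a change of variables gives $\|\varphi(u+tAu)\|_E\lesssim M$. Minkowski's inequality proves (a).

For (b), apply (a) at $t=0$ with $Au=(e\cdot u)e'/\lambda$. Here $e$ and $e'$ run over orthonormal bases of $E$ and $E^\perp$. Every $u\in E$ satisfies $|e\cdot u|\ge|u|/\sqrt m$ for some such $e$. ∎

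A *signal* consists of a plane $E$, finitely many bounded symmetric sets $\Omega_0,\Omega_1,\ldots\subset E$, and Hermitian functions $f_k$ vanishing outside $\Omega_k$, such that

$$\|f_k\|_E\le\varepsilon2^{k/2},\qquad F=\sum_kF_{E,f_k}\in\mathbb F_E.$$

For $z\in\mathbb Z^d$ and $\Omega\subset E$, put $s_z(\Omega)=\int_\Omega e^{-|\omega-z|}\mathrm d\omega$.

**Lemma 4** *Suppose that a random signal satisfies $T(F)\ge a$ almost surely, and $\mathbb E s_z(\Omega_k)\lesssim N_k^{-4}$ for all $z\in\mathbb Z^d$ and $k\ge1$. Then $\mathcal R_n(T)\gtrsim a$.*

*Proof.* Fix a Schwartz function $\nu\ge\mathbf 1_{\mathcal D}$ with $\widehat\nu$ supported in $B(1)$. Observing $\sqrt\nu F$ in white noise on $\mathbb R^d$ is more informative than (1), so we work in that experiment.

Take two independent signals, and mark the second by primes. Put

$$X_{kl}=\varepsilon^{-2}2^{-(k+l)/2}\Big|\int\nu\,F_{E,f_k}F_{E',f_l'}\Big| .$$

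Only frequencies within distance $1$ of each other contribute. Let $a_z$ and $a_z'$ be the $L_2$ norms of $f_k/(\varepsilon2^{k/2})$ and $f_l'/(\varepsilon2^{l/2})$ on $z+B(d+1)$. Both sequences have bounded $\ell_2$ norm. The Cauchy–Schwarz inequality gives

$$X_{kl}\lesssim\sum_za_z\,s_z(\Omega_k)^{1/2}a_z',\qquad X_{kl}^2\lesssim\sum_zs_z(\Omega_k)(a_z')^2 .$$

Thus $X_{kl}\lesssim1$. By independence and symmetry, $\mathbb EX_{kl}^2\lesssim N_{k\vee l}^{-4}$.

Let $k^*$ be the largest $j$ such that $X_{kl}>1/N_j$ for some pair with $k\vee l=j$, and let $k^*=0$ if there is none. Then $\mathbb P(k^*=j)\lesssim(j+1)N_j^{-2}$, so $\mathbb E\exp(2^{k^*})\lesssim1$. Furthermore,

$$\varepsilon^{-2}\int\nu FF'\le\sum_{k,l}2^{(k+l)/2}X_{kl}\lesssim2^{k^*}.$$

By Jensen's inequality, $\mathbb E\exp(c^2\varepsilon^{-2}\int\nu FF')\le2$ for a small constant $c\in(0,1)$. This is the second moment of the likelihood ratio between the mixture over $cF$ and the zero function. Their total variation distance is therefore at most $1/2$, while the values of $T$ differ by at least $ca$. ∎

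### 3.2 Reduction to a smooth functional

Put

$$R_0=\sup_E\|\tau\min(\varepsilon,L/w)\|_E.$$

The two-point bound gives $R_0\lesssim\mathcal R_n(T)$, and (4) gives $R_0\lesssim\mathcal U_n(T)$. We may thus assume $0<R_0<\infty$. For a known $E$, the norm in this display is of the order of the minimax risk, by (2) and Lemma 2(c) with $h=\tau\mathbf 1_{B(\rho)}$.

Suppose for a moment that $T$ is a positive measure. The Gaussian function has a positive Fourier transform, so

$$\int_E|\partial_l\tau|^2e^{-|\omega|^2/\rho^2}\le\int_E|\tau|^2e^{-|\omega|^2/\rho^2}\lesssim R_0^2/\varepsilon^2 .$$

Hence $\mathcal V_n(T)\lesssim\mathcal U_n(T)$. The last assertion of Theorem 1 therefore follows from the first.

Return to a general $T$. Choose a smooth real radial $\kappa$ supported in $B(0.05)$, with $|1-\widehat\kappa(\omega)|\lesssim|\omega|^\beta$ and $\widehat\kappa\ge1/2$ on $B(1)$. Put

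$$\tau'=\tau\,\widehat\kappa(\cdot/\rho),\qquad\tau''=\tau\,\widehat\kappa(\cdot/\rho)^2.$$

Since $\rho\ge1$, the function $\tau''$ is the transform of a smooth $T''$ supported in $B(0.6)$. From $L\rho^{-\beta}=\varepsilon$ we obtain

$$\sup_{F\in\mathbb F}|T(F)-T''(F)|\lesssim R_0,\qquad \|\tau'\|_E,\ \|\tau''\|_E\le M:=CR_0/\varepsilon .$$

As $\kappa$ is radial, on $E$ we have

$$Q_E\nabla\tau''=\widehat\kappa(\cdot/\rho)Q_E\nabla\tau'=\widehat\kappa(\cdot/\rho)^2Q_E\nabla\tau.$$

Thus $\mathcal V_n(T)\asymp\mathcal V_n(T'')$. Applying Lemma 3(b) to $\tau'$ on the dyadic shells outside $B(\rho)$ gives

$$M_1:=\sup_E\|Q_E\nabla\tau''\|_E\lesssim M+\mathcal V_n(T)/\varepsilon .$$

In Sections 3.3–3.5 we write $T,\tau$ for $T'',\tau''$, and $\mathcal R,\mathcal U,\mathcal V$ for the corresponding quantities. It remains to prove

$$\mathcal R\lesssim\mathcal U+\varepsilon(M+M_1),\qquad \mathcal V\lesssim\mathcal R+\varepsilon M\ \ (\beta\ge1),\qquad\mathcal U\lesssim\mathcal R+\varepsilon M.\tag{6}$$

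### 3.3 The upper bound

Put $U=\mathcal U+\varepsilon M$, and choose kernels $K_E$ with bias $\lesssim U$ and width $\lesssim U/\varepsilon$. For a fixed kernel, the bias in (4) is continuous in $E$. By compactness of $\mathcal G$, we may take $E\mapsto K_E$ Borel with finitely many values.

*Step 1: a corrected kernel.* Let $\varrho(y)$, $y\in\mathbb R^d$, be the value of the radial function $\widehat\mu$ at radius $|y|$. For $G\in\mathcal G$, write $y=Q_G\omega$ and define $H_G$ by

$$\widehat H_G(\omega)=\varrho(y)^2\big[\tau(P_G\omega)+y\cdot\nabla\tau(P_G\omega)\big].$$

Then $H_G$ is real, is supported in $B(0.7)$, and satisfies $\|H_G\|_2\lesssim M+M_1$. Taylor's formula gives

$$\tau-\widehat H_G=(1-\varrho(y)^2)\,\tau+\sum_{l=1}^d iy_l\varrho(y)\,\varphi_{G,l},\tag{7}$$

where

$$\varphi_{G,l}(\omega)=-i\varrho(y)\int_0^1\big[\partial_l\tau(P_G\omega+ty)-\partial_l\tau(P_G\omega)\big]\mathrm dt .$$

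Each $\varphi_{G,l}$ is the transform of a real function supported in $B(0.7)$.

*Step 2: kernels for the remainders.* We express $\varphi_{G,l}$ on a plane $E$ through the values of $\tau$ on other planes. With $\psi$ as in the proof of Lemma 2,

$$\varphi_{G,l}(\omega)=\int\tau(\omega+z)\Psi(y,z)\,\mathrm dz,$$

$$\Psi(y,z)=-i\varrho(y)\int_0^1\big[\partial_l\psi((t-1)y-z)-\partial_l\psi(-y-z)\big]\mathrm dt.$$

The last integral vanishes at $y=0$. Hence $\Psi=\sum_jy_j\Psi_j$ with Schwartz functions $\Psi_j$. Substituting $z=y_j\xi$ in the $j$th term gives

$$\varphi_{G,l}(\omega)=\sum_{j=1}^d\int_{\mathbb R^d}y_j|y_j|^d\,\Psi_j(y,y_j\xi)\,\tau(\omega+y_j\xi)\,\mathrm d\xi .\tag{8}$$

The integrand equals $C(1+|\xi|)^{-d-1}S_{A,B}\tau$, where $B=Q_G$, $A\omega=(Q_G\omega)_j\xi$, and $\sigma$ is as in Lemma 2 and depends only on $j,l,\xi$. This is clear for $|\xi|<1$. For $|\xi|\ge1$, write $y_j=s/|\xi|$ with $s=(A\omega)\cdot\xi/|\xi|$. The matrix $I+A$ is invertible for almost every $\xi$.

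For $\omega\in E$, replace $\tau$ in (8) by $\widehat K_{(I+A)E}$, and call the result $h_{E,G,l}$. Integrating the bounds of Lemma 2(a) and (b) in $\xi$ gives

$$L\|(\varphi_{G,l}-h_{E,G,l})/w\|_E\lesssim U,\qquad \varepsilon\,\mathfrak g(\{\iota_Eh_{E,G,l}:E,G\in\mathcal G\})\lesssim U.$$

The case $A=B=0$ gives the same bounds for the approximation of $\tau$ by $\widehat K_E$.

On the right-hand side of (7), replace $\tau$ by the transform of $K[E,\widehat K_E]$, and replace $\varphi_{G,l}$ by that of $K[E,h_{E,G,l}]$. The result is the transform of a real kernel $J_{E,G}$ supported in $B(1)$. The multipliers in (7) vanish on $G$ and form polynomial classes. Lemmas 1 and 2(c) therefore give

$$\langle J_{E,G},F\rangle=0\quad(F\in\mathbb F_G),\qquad|T(F)-\langle H_G+J_{E,G},F\rangle|\lesssim U\quad(F\in\mathbb F_E),\tag{9}$$

together with $\varepsilon\,\mathfrak g(\{J_{E,G}\})\lesssim U$.

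*Step 3: the estimator.* By adding and subtracting an artificial noise, split $Y$ into independent observations $Y_1,Y_2$ with noise level $\sqrt2\varepsilon$. Let $\mathcal G_0$ be countable and dense in $\mathcal G$. Put

$$\Delta(G)=\sup_{E\in\mathcal G_0}|Y_1(J_{E,G})|.$$

Let $\widehat G$ be the first element of $\mathcal G_0$ with $\Delta(\widehat G)\le\inf_{\mathcal G_0}\Delta+U$. The estimator is $\widehat T=Y_2(H_{\widehat G})$.

Let $F\in\mathbb F_E$ with $E\in\mathcal G_0$. Let $\zeta$ be the supremum of the absolute noise terms of all the statistics $Y_1(J_{E',G})$, $E',G\in\mathcal G_0$. By Gaussian concentration, $(\mathbb E\zeta^r)^{1/r}\lesssim U$. The first part of (9) gives $\Delta(E)\le\zeta$. The second part then gives

$$|T(F)-\langle H_{\widehat G},F\rangle|\le\Delta(\widehat G)+\zeta+CU\le2\zeta+C'U .$$

Given $Y_1$, the noise in $\widehat T$ is Gaussian with standard deviation $\lesssim\varepsilon(M+M_1)$. This proves the first bound of (6) for $E\in\mathcal G_0$. It extends to all $E$, because the risk is lower semicontinuous under rotations of $F$. Averaging over the artificial noise does not increase the risk.

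### 3.4 The lower bound by $\mathcal V$

Let $\beta\ge1$. Fix $E$ and unit vectors $e\in E$, $e'\in E^\perp$. Put

$$\Omega=\{u\in E:1\le|u|\le\rho,\ |e\cdot u|\ge|u|/\sqrt m\},$$

$$s(u)=\frac{e\cdot u}{\rho},\qquad \delta(u)=\frac{\tau(u+s(u)e')-\tau(u)}{s(u)}\mathbf 1_\Omega(u).$$

By Lemma 3(a) with $j=2$, the norm of $\delta-\partial_{e'}\tau$ on $\Omega\cap\{2^{-k-1}<|s|\le2^{-k}\}$ is $\lesssim2^{-k}M$. Hence $\|\mathbf 1_\Omega\partial_{e'}\tau\|_E\lesssim\|\delta\|_E+M$.

If $\delta\ne0$, take the Hermitian function $f=c\varepsilon\bar\delta/(s\|\delta\|_E)$, and put

$$F=F_{E,f},\qquad F'(x)=\int_Ef(u)e^{i(u+s(u)e')\cdot x}\mathrm du .$$

Since $\beta\ge1$, we have $w/|s|\lesssim\rho^\beta$ on $\Omega$. So $F,F'\in\mathbb F$ for a small constant $c$. Plancherel's identity on the translates of $E$ gives $\|F-F'\|_{L_2(\mathcal D)}\lesssim\|sf\|_E=c\varepsilon$. On the other hand, $T(F')-T(F)=c\varepsilon\|\delta\|_E$. Thus $\varepsilon\|\delta\|_E\lesssim\mathcal R$.

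Sum over $e$ and $e'$ in orthonormal bases, and use Lemma 3(b) on $B(1)$. This proves the second bound of (6).

### 3.5 The lower bound by $\mathcal U$

Put $R=C(\mathcal R+\varepsilon M)$ with a large constant $C$. We construct kernels with bias $\lesssim R$ and width $\lesssim R/\varepsilon$.

*Step 1: a weight on the frequencies.* Let $Z=\mathbb Z^d\cap[-\lceil\rho\rceil,\lceil\rho\rceil]^d$. To a signal with all $\Omega_k\subset B(\rho)$, attach the vector

$$y_z=\sum_{k\ge1}N_k^4s_z(\Omega_k),\qquad z\in Z.$$

Let $\mathcal Y$ be the convex hull of the vectors attached to such signals with $T(F)>R$.

No point of $\mathcal Y$ has all its coordinates below $2$. Otherwise a finite mixture of these signals would satisfy the hypothesis of Lemma 4 for $z\in Z$. It would also satisfy it for the other $z$, since projecting $z$ onto the cube increases $s_z$. This would contradict the choice of $C$.

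Separating $\mathcal Y$ from the open convex set $\{\max_zy_z<2\}$ gives a probability vector $p$ on $Z$ such that, for signals with all $\Omega_k\subset B(\rho)$,

$$\sum_zp_zy_z<2\quad\Longrightarrow\quad T(F)\le R.\tag{10}$$

If $\mathcal Y$ is empty, any $p$ will do. Define an even positive function $a$ by

$$a(\omega)^2=M^2\sum_zp_z\big(e^{-|\omega-z|}+e^{-|\omega+z|}\big).$$

It satisfies $\int_{\mathbb R^d}a^2\asymp M^2$, and $\ln a$ is $1$-Lipschitz.

*Step 2: a decomposition on each plane.* Let $\vartheta$ equal $1$ on $[0,1]$, vanish on $[2,\infty)$, and be linear in between. For $k\ge0$, put

$$u_k=\tau\,\vartheta\Big(\frac{|\tau|}{N_{k+1}^3a}\Big),\qquad u_{-1}=0,\qquad\tau_k=u_k-u_{k-1}.$$

Each $\tau_k$ is $\tau$ times a factor in $[0,1]$, and $\sum_k\tau_k=\tau$. At most two of the $\tau_k$ are nonzero at any point. Only finitely many are nonzero on $B(\rho)$.

Fix $E$, and let $\Omega_k=E\cap B(\rho)\cap\{\tau_k\ne0\}$. For $k\ge1$ we have $|\tau|>N_k^3a$ on $\Omega_k$. Therefore

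$$\sum_zp_zy_z\le\sum_{k\ge1}N_k^4M^{-2}\int_{\Omega_k}a^2\le\sum_{k\ge1}N_k^{-2}<2 .$$

So (10) applies to every signal carried by these sets.

Put $\gamma=L^2/(4R)$ and

$$f_k=\bar\tau_k\min(\lambda_k,\gamma/w^2)\mathbf 1_{\Omega_k},\qquad f=\sum_kf_k,\qquad I_k=\int_Ef_k\tau_k .$$

Here $\lambda_k\in(0,\infty]$ is the largest value for which $\|f_k\|_E\le\varepsilon2^{k/2}$. Then

$$\|wf\|_E^2\le2\gamma\sum_kI_k,\qquad\sum_kI_k\le T(F_{E,f}).$$

If $\|wf\|_E>L$, multiplying $f$ by $L/\|wf\|_E$ gives a signal with $T(F)>L^2/(2\gamma)=2R$. This contradicts (10). Hence $f$ itself defines a signal, and $\sum_kI_k\le R$.

Let $h_{E,k}$ be the restriction of $\tau_k$ to the set $\{\omega\in E:|\omega|<\rho,\ \lambda_k<\gamma/w^2\}$, which is a centered ball or is empty. If $\lambda_k=\infty$, then $h_{E,k}=0$. Otherwise $\|f_k\|_E=\varepsilon2^{k/2}$ and

$$I_k\ge\|f_k\|_E^2/\lambda_k\ge\varepsilon2^{k/2}\|h_{E,k}\|_E .$$

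In both cases, $I_k\ge\gamma\|(\tau_k\mathbf 1_{B(\rho)}-h_{E,k})/w\|_E^2$. Outside $B(\rho)$ we have $L/w\le\varepsilon$. Thus $h_E=\sum_kh_{E,k}$ satisfies

$$L\|(\tau-h_E)/w\|_E\lesssim R,\qquad\varepsilon\sum_k2^{k/2}\|h_{E,k}\|_E\le R.\tag{11}$$

*Step 3: entropy of one level.* Consider

$$\mathcal K_k=\{\iota_E(\tau_k\mathbf 1\{|\cdot|<t\}):E\in\mathcal G,\ t\ge0\}.$$

We claim that, for $0<\eta\le1$,

$$\mathcal K_k\text{ can be covered by }(CN_k/\eta)^C\text{ balls of radius }\eta M.\tag{12}$$

It suffices to prove this with $u_k$ in place of $\tau_k$. Write $\Lambda=N_{k+1}^3=N_k^6$ and

$$I_{E,t}(\omega)=\mathbf 1\{|Q_E\omega|\le1,\ |P_E\omega|<t\}.$$

The functions to be covered are $u_k(P_E\omega)I_{E,t}(\omega)$. Their moduli are at most $C\Lambda a(\omega)$.

The functions $I_{E,t}$, and the coordinates of $I_{E,t}(\omega)Q_E\omega$, form bounded VC-subgraph classes. For $\eta\le1/2$, we can therefore partition the pairs $(E,t)$ into $(C/\eta)^C$ groups with the following property. Within a group, $\|P_E-P_{E'}\|\le\eta$ and

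$$\int\Big(|I_{E,t}-I_{E',t'}|^2+|I_{E,t}Q_E\omega-I_{E',t'}Q_{E'}\omega|^2\Big)a(\omega)^2\,\mathrm d\omega\le\eta^4M^2 .$$

Fix two pairs in one group. Let $\Gamma$ be the set where both indicators equal $1$ and $|P_E\omega-P_{E'}\omega|\le\eta$. By Markov's inequality, the complement of $\Gamma$ contributes $\lesssim\Lambda\eta M$ to the $L_2$ distance between the two functions.

The map $(z,\alpha)\mapsto z\vartheta(|z|/\alpha)$ is Lipschitz on $\mathbb C\times(0,\infty)$. So on $\Gamma$,

$$|u_k(P_E\omega)-u_k(P_{E'}\omega)|\lesssim|\tau(P_E\omega)-\tau(P_{E'}\omega)|+\Lambda\eta\,a(\omega).$$

Write $\omega=v+y$ with $v\in E$ and $y\in E^\perp$. On $\Gamma$ we have $|y|\le1$, $|P_{E'}y|\le\eta$ and $|Q_{E'}v|\le2\eta$. Lemma 3(a), with $A=-Q_{E'}$, gives

$$\big\|\mathbf 1\{|Q_{E'}v|\le2\eta\}\,\big(\tau(v)-\tau(P_{E'}v)\big)\big\|_E\lesssim\eta M .$$

For fixed $y$, a change of variables and Plancherel's identity on $E'$ give

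$$\|\tau(P_{E'}v)-\tau(P_{E'}v+P_{E'}y)\|_E\lesssim\eta M .$$

Integrating over $|y|\le1$ shows that each group has diameter $\lesssim\Lambda\eta M$. Rescaling $\eta$ proves (12).

*Step 4: the width.* Choose an $(M/N_k)$-net $\mathcal N_k\subset\mathcal K_k$ with $\ln|\mathcal N_k|\lesssim2^k$. A union bound gives

$$\mathbb E\sup_k\max_{v\in\mathcal N_k\setminus\{0\}}\frac{|W(v)|}{2^{k/2}\|v\|_2}\lesssim1 .$$

By (12) and Dudley's bound, the differences between elements of $\mathcal K_k$ and their nearest net points form a set of width $\lesssim2^{k/2}M/N_k$. Since $\iota_Eh_{E,k}\in\mathcal K_k$, it follows from (11) that

$$\mathfrak g(\{\iota_Eh_E\})\lesssim\sup_E\sum_k2^{k/2}\|h_{E,k}\|_E+M\sum_k\frac{2^{k/2}}{N_k}\lesssim R/\varepsilon .$$

By Lemma 2(c), the kernels $K[E,h_E]$ have bias $\lesssim R$ and width $\lesssim R/\varepsilon$. This proves the last bound of (6), and with it Theorem 1. ∎

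### 3.6 The corollaries and the examples

From here on, $T$ is again the original functional.

*Proof of Corollary 1.* Suppose that $\mathcal R_n(T)=O(\varepsilon)$. Each Hölder class contains a Sobolev class of large order and small radius. So in both cases Theorem 1 gives $\mathcal U_n+\mathcal V_n=O(\varepsilon)$ for some $\beta\ge1$. Monotone convergence yields (ii).

There are also kernels $K_E^{(n)}$ with bounded width and vanishing bias. By (4), their transforms converge weakly to $\tau$ in each $L_2(E)$. Width is weakly lower semicontinuous on finite families, so Lemma 2(a) gives $\mathfrak g(\{\iota_E\tau\})<\infty$. Multiply the inverse transforms by $\mathbf 1_{B(1)}(x)/j(Q_Ex)$ and apply Lemma 1. This yields (i).

Conversely, under (i) the kernels $\mu(Q_Ex)t_E(P_Ex)$ have zero bias and, by Lemma 1, finite width. With (ii), Theorem 1 gives $\mathcal R_n\le C\varepsilon$ on the Sobolev classes, with $C$ independent of the radius.

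For any $\delta>0$, every function of the Hölder class is within $\delta$, uniformly on $\mathcal D$, of one fixed Sobolev class of sufficiently large radius. To see this, cut off and smooth the link. Truncate the estimator to the bounded range of $T$ on the Hölder class, and let $\delta\to0$ with $n$ fixed. The bound $C\varepsilon$ then passes to the Hölder class.

Finally, if $T\ge0$, the image of $x_lT$ under $P_E$ is dominated by $t_E$. So (i) implies (ii). ∎

*Proof of Corollary 2.* Here $\mathcal V_n=0$. Given $h$, the kernel $K[E,h\mathbf 1_{A_k}]$ has $L_2$ norm $\lesssim\|h\mathbf 1_{A_k}\|_E$, and its gradient has norm $\lesssim N_{k+1}\|h\mathbf 1_{A_k}\|_E$. By Dudley's bound, its orbit under rotations has width $\lesssim2^{k/2}\|h\mathbf 1_{A_k}\|_E$. Using rotations of $K[E,h]$ in Theorem 1 gives the upper bound.

By the Hahn–Banach theorem, the infimum in (3) equals the supremum of $T(F_{E,f})$ subject to $\|wf\|_E\le L$ and $\|f\mathbf 1_{A_k}\|_E\le\varepsilon2^{k/2}$ for all $k$. Multiply such an $F_{E,f}$ by a small constant and rotate it uniformly at random. In the rotated plane, take $\Omega_0=A_0\cup A_1\cup A_2$ and $\Omega_k=A_{k+2}$ for $k\ge1$. Then

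$$\mathbb Es_z(\Omega_k)\lesssim\int_{A_{k+2}}e^{-|\omega-z|}|\omega|^{m-d}\mathrm d\omega\lesssim N_{k+2}^{-1}=N_k^{-4}.$$

Lemma 4, which does not require $T$ to be smooth, gives the lower bound. ∎

*Verification of Remark 2.* (a) Here $\tau=1$. Take $\lambda=(n/\ln n)^{1/(2\beta)}$. For the upper bound use $h=\mathbf 1_{B(\lambda)}$ in (3). For the lower bound use $f=c\lambda^{-\beta-m/2}\mathbf 1\{\lambda/2\le|\omega|\le\lambda\}$ in the dual problem.

(b), (c) The uniform law on the circle of radius $1/4$ has transform $J_0(|\omega|/4)$, where $J_0$ is the Bessel function. Call this the case $\alpha=0$.

For $\alpha>0$, convolve this law with the probability density $c\sum_{j\ge1}j^{-1-\alpha}4^j\phi(2^jx)$. Here $\phi$ is a smooth radial density on $B(1/4)$ with $\widehat\phi\ge0$. This multiplies the transform by a factor of order $(\ln|\omega|)^{-\alpha}$ at infinity.

In all cases, $\|\tau\mathbf 1_{A_k}\|_E^2\asymp2^{k(1-2\alpha)}$. Take $h=\tau\mathbf 1_{B(\rho)}$ in (3). In the dual problem, take $f$ proportional to $\tau$, with norm $\varepsilon2^{k/2}$, on each $A_k\subset B(\sqrt\rho)$. This gives

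$$\mathcal R_n\asymp\varepsilon\sum_{2^k\le\ln n}2^{k(1-\alpha)}.$$

With a known index, the risk is of order $\varepsilon(\sum_{1\le j\le\ln n}j^{-2\alpha})^{1/2}$. The claims follow on taking $\alpha=0$, $\alpha\in(1/2,1)$ and $\alpha=1$.

(d) Let $d=2$, $m=1$ and $\beta\ge1$. Let $T$ have density $\mathbf 1\{x_1>0\}x_1^{-1/2}\phi(x_1)\phi'(x_2)$, where $\phi\ge0$ is smooth, supported in $[-1/4,1/4]$, and $\phi(0)>0$. Then

$$|\tau|\lesssim\frac{|\omega_2|}{(1+|\omega|)^{1/2}(1+|\omega_2|)^{5}},\qquad|\nabla\tau|\lesssim\frac1{(1+|\omega|)^{1/2}(1+|\omega_2|)^{4}}.$$

Also $|\partial_2\tau(\omega_1,0)|\asymp|\omega_1|^{-1/2}$ at infinity. Hence $\mathcal V_n\asymp\varepsilon\sqrt{\ln n}$.

Let $E$ make the angle $\theta\in(-\pi/2,\pi/2]$ with the first axis. If $|\theta|<1/n$, the zero kernel has bias $\lesssim|\theta|^{1/2}\le\varepsilon$. Otherwise use the unbiased kernel $\mu(Q_Ex)t_E(P_Ex)$. Its norm is bounded, and its derivative in $\theta$ has norm $\lesssim1/|\theta|$. These kernels therefore have covering numbers $\lesssim\ln n/\eta$. Dudley's bound gives $\mathcal U_n\lesssim\varepsilon\sqrt{\ln\ln n}$, and Theorem 1 gives $\mathcal R_n\asymp\mathcal V_n$. ∎

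## Références

Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* **36**, 1726–1757.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models.* Johns Hopkins University Press, Baltimore.

Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* **32**, 552–576.

Chen, X. and Gao, W. Y. (2025). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* **45**, 923–958.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* **19**, 668–701.

Goldenshluger, A. and Lepski, O. (2008). Universal pointwise selection rule in multivariate function estimation. *Bernoulli* **14**, 1150–1190.

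Ibragimov, I. A. and Has'minskii, R. Z. (1984). On nonparametric estimation of the value of a linear functional in Gaussian white noise. *Theory Probab. Appl.* **29**, 18–32.

Juditsky, A. and Nemirovski, A. (2020). Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. *Inf. Inference* **9**, 423–453.

Kerkyacharian, G., Lepski, O. and Picard, D. (2008). Nonlinear estimation in anisotropic multi-index denoising. Sparse case. *Theory Probab. Appl.* **52**, 58–77.

Lepski, O. and Serdyukova, N. (2014). Adaptive estimation under single-index constraint in a regression model. *Ann. Statist.* **42**, 1–28.

Serdyukova, N. On the lower bounds for the rates of convergence in estimation at a point under multi-index constraint. Conference note.

Serdyukova, N. (2018). Lower bounds in estimation at a point under multi-index constraint. *Statist. Probab. Lett.* **138**, 183–189.

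Serdyukova, N. (2026). Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208.

Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes.* Springer, Heidelberg.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
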